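\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{hyperref}
\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\cB{{\mathcal B}}
\newcommand\cH{{\mathcal H}}
\newcommand\cN{{\mathcal N}}
\newcommand\ii{{\mathrm i}}
\newcommand\SC{{\mathrm{sc}}}
\newcommand\norm[1]{\|#1\|}
\newcommand\bra[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The lifetime of the moment method for beta Laguerre processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment method identifies the limiting empirical measure of beta Laguerre processes at those times at which the limiting moments determine a measure on $[0,\infty)$. In this paper, we find all possible sets of such times, for initial measures with finite moments and for a fixed parameter $\alpha>1/2$. In the high temperature regime $\beta N\to 2c\in(0,\infty)$, the set is empty, $\{0\}$ or $[0,\infty)$. The second case occurs below every moment bound $A_k$, with $A_k^{1/k}$ nondecreasing, that violates Carleman's condition. In this sense the growth assumption of Trinh and Trinh is optimal. In the regime $\beta N\to\infty$, every interval of $[0,\infty)$ containing $0$ occurs. In particular, we construct a probability measure whose free convolution with the semicircle law of variance $s$ is determined by its moments exactly when $s\le 1$.
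\end{abstract}

\section{Introduction}

Beta Laguerre processes with parameters $\alpha>1/2$ and $\beta>0$ are systems of particles $0\le\lambda_1\le\dots\le\lambda_N$, driven by independent Brownian motions $b_i$ through
\[
 d\lambda_i=\sqrt{2\lambda_i}\,db_i+\Big(\alpha-\lambda_i+\beta\sum_{j:j\ne i}\frac{\lambda_i}{\lambda_i-\lambda_j}\Big)dt,\qquad i=1,\dots,N.
\]
Trinh and Trinh \cite{TT} studied the empirical measures $\mu_t^{(N)}=N^{-1}\sum_i\delta_{\lambda_i(t)}$ in the high temperature regime $\beta=2c/N$, with $\alpha$ and $c>0$ fixed. Suppose that the $k$th moment of $\mu_0^{(N)}$ converges to $a_k$ for each $k$ (their Condition \textbf{H1}). Then the $k$th moment of $\mu^{(N)}_t$ converges in probability, uniformly on bounded time intervals, to the solution of
\begin{equation}\label{ode}
 m_k'=-km_k+k(\alpha+k-1)m_{k-1}+ck\sum_{l=0}^{k-1}m_lm_{k-1-l},\qquad m_k(0)=a_k,
\end{equation}
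with $m_0\equiv1$ \cite[Theorem 3.2]{TT}. If $\{m_k(t)\}$ determines a measure on $[0,\infty)$ for each $t\le T$, then the empirical measure process converges on $[0,T]$ \cite[Theorem A.1]{TT}. To secure determinacy, their main result \cite[Theorem 3.6]{TT} assumes Condition \textbf{H2}:
\[
 \sum_{k\ge1}\Lambda_k^{-\frac1{2k}}=\infty,\qquad \Lambda_0=1,\quad \Lambda_k=(\alpha+k-1+ck)\Lambda_{k-1}\vee a_k .
\]
They also point out that the method works when $\beta N\to\infty$. With $\alpha$ fixed and the particles divided by $\beta N/2$, the limiting equations in that regime are
\begin{equation}\label{ode-free}
 m_k'=-km_k+k\sum_{l=0}^{k-1}m_lm_{k-1-l},\qquad m_k(0)=a_k.
\end{equation}

The method was later used to study fluctuations \cite{NTT1}. It was also used to identify the limit through the Markov--Krein transform \cite{NTT2}, within classes of measures that satisfy Carleman's condition. One might hope that it is enough for the initial measure to be determined by its moments. For classical convolution, Berg \cite{Berg} showed that determinacy can be lost, and Curto and di Dio \cite{CD} showed that indeterminacy persists along the heat flow. We know of no earlier result on the loss of determinacy along the nonlinear flows \eqref{ode} and \eqref{ode-free}.

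Our purpose is to find how long the method can work. Let $\mu_0$ be a probability measure on $[0,\infty)$ with finite moments $a_k$. Define
\[
 D_{\alpha,c}(\mu_0)=\{t\ge0:\text{exactly one measure on $[0,\infty)$ has moments }\{m_k(t)\}\},
\]
where $m_k$ solves \eqref{ode}, and define $D_\infty(\mu_0)$ in the same way from \eqref{ode-free}. For a measure $\mu$ on $[0,\infty)$, let $\hat\mu$ be the symmetric measure on $\R$ whose image under $x\mapsto x^2$ is $\mu$. A measure on $\R$ with finite moments is \emph{determinate} if no other measure on $\R$ has the same moments. We write $\cN$ for the standard Gaussian law.

\begin{theorem}\label{thm:high}
Let $\alpha>1/2$ and $c>0$, and let $\mu_0$ have finite moments. If $\hat\mu_0*\cN$ is determinate, then $D_{\alpha,c}(\mu_0)=[0,\infty)$. Otherwise $D_{\alpha,c}(\mu_0)\subset\{0\}$.
\end{theorem}

Thus, under \textbf{H1}, determinacy of $\hat\mu_0*\cN$ is necessary and sufficient for the conclusion of \cite[Theorem 3.6]{TT}, which characterizes the limit by its moments. The next result compares this condition with growth conditions.

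\begin{theorem}\label{thm:growth}
Let $\alpha>1/2$ and $c>0$.
\begin{itemize}
\item[\rm(i)] Condition \textbf{H2} is equivalent to Carleman's condition $\sum_k a_k^{-1/(2k)}=\infty$.
\item[\rm(ii)] Let $A_k>0$, with $A_k^{1/k}$ nondecreasing and $\sum_kA_k^{-1/(2k)}<\infty$. Then there is $\mu_0$ with $a_k\le A_k$ for all $k\ge1$ and $D_{\alpha,c}(\mu_0)=\{0\}$.
\item[\rm(iii)] For any sequence $A_k>0$, there is $\mu_0$ with $A_k\le a_k<\infty$ for all $k\ge1$ and $D_{\alpha,c}(\mu_0)=[0,\infty)$.
\end{itemize}
\end{theorem}

A concrete measure with $D_{\alpha,c}(\mu_0)=\{0\}$ is $\mu_0=const\times\sum_{n\ge1}e^{-n^{5/4}}\delta_{n^3}$. Our main construction shows that when $\beta N\to\infty$, the method can instead work up to a prescribed time and fail afterwards.

\begin{theorem}\label{thm:free}
For $\mu_0$ with finite moments, $D_\infty(\mu_0)$ is one of the sets
\[
 \emptyset,\qquad [0,\tau]\quad(0\le\tau<\infty),\qquad [0,\tau)\quad(0<\tau\le\infty),
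\]
and each of these sets occurs. Each nonempty one occurs for a measure $\mu_0$ that satisfies $D_{\alpha,c}(\mu_0)=\{0\}$ for all $\alpha>1/2$ and $c>0$.
\end{theorem}

After symmetrization and a change of time, \eqref{ode-free} describes free convolution with the semicircle law $\SC_s$ of variance $s$. Theorem~\ref{thm:free} therefore gives a symmetric probability measure $\sigma$ such that
\[
 \sigma\boxplus\SC_s\text{ is determinate}\iff s\le1 .
\]

The two regimes differ in the way a small atom spreads. At high temperature it acquires Gaussian tails. A change of $t$ then multiplies the logarithm of the density by a bounded factor, which turns out not to affect determinacy. Under free convolution, an isolated atom of mass $p$ becomes an interval of length about $4\sqrt{sp}$. The smallest possible size of a monic polynomial of degree $d$ on that interval is proportional to $s^{d/2}$, and our construction makes this factor decisive.

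These results concern the identification of the limit by moments. They do not say that $\mu_t^{(N)}$ fails to converge, and they do not use uniqueness for the limiting equation.

In Sect.~2, we transfer both flows to the real line. Theorems~\ref{thm:high} and~\ref{thm:growth} are proved in Sect.~3, and Theorem~\ref{thm:free} in Sect.~4. The classical facts we need are stated in Appendix~\ref{app}.

\section{The limiting processes}

Throughout, $s=e^t-1$, $\sigma_0=\hat\mu_0$ and $\bra{\mu,f}=\int f\,d\mu$.

\subsection{The high temperature regime}

We use \cite[Theorem 1.1]{TT}, which reads as follows. If $\mu_0^{(N)}\to\mu_0$ weakly with bounded logarithmic moments, then $(\mu^{(N)}_t)_{t\le T}$ is tight. Its limit points are carried by continuous solutions, starting from $\mu_0$, of
\begin{equation}\label{weak}
 \frac d{dt}\bra{\mu_t,f}=\bra{\mu_t,(\alpha-x)f'+xf''}+c\iint\frac{xf'(x)-yf'(y)}{x-y}\,d\mu_t(x)d\mu_t(y).
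\end{equation}
The test functions include all smooth $f$ with compact support in $[0,\infty)$. Write $g'[x,y]=(g'(x)-g'(y))/(x-y)$, with $g'[x,x]=g''(x)$.

\begin{lemma}\label{lem:sym}
For any $S>0$, there is a continuous path $(\sigma_s)_{0\le s\le S}$ of symmetric probability measures, starting from $\hat\mu_0$, such that $\bra{\sigma_s,x^{2k}}=e^{kt}m_k(t)$ and
\begin{equation}\label{sym}
 \frac d{ds}\bra{\sigma_s,g}=\frac14\bra{\sigma_s,g''}+\frac{2\alpha-1}4\int g'[x,-x]\,d\sigma_s(x)+\frac c2\iint g'[x,y]\,d\sigma_s(x)d\sigma_s(y)
\end{equation}
for all smooth $g$ with $g,g',g''$ of polynomial growth. Moreover, $t\in D_{\alpha,c}(\mu_0)$ if and only if $\sigma_s$ is determinate.
\end{lemma}

\begin{proof}
By the law of large numbers, we can choose $\mu_0^{(N)}$ converging to $\mu_0$ weakly and with all moments. The moment processes converge uniformly to $m_k$. By uniform integrability, the limit points above are therefore carried by solutions of \eqref{weak} with moments $m_k(t)$. Take one such solution, and let $\sigma_s$ be the law of $\pm\sqrt{e^t\lambda}$, where $\lambda$ has law $\mu_t$ and the sign is uniform and independent.

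For odd $g$, both sides of \eqref{sym} vanish. For even $g\in C_c^\infty(\R)$, write $g(x)=f(x^2)$ and apply \eqref{weak} to the time dependent function $f(e^t\,\cdot)$. Its time derivative cancels the restoring drift, and \eqref{sym} follows from
\[
 \frac{x^2f'(x^2)-y^2f'(y^2)}{x^2-y^2}=\frac{g'[x,y]+g'[x,-y]}4.
\]
A cutoff extends \eqref{sym} to the stated class, because all moments are bounded on $[0,S]$. The last assertion is Lemma~\ref{lem:classical}(i).
\end{proof}

The moments $M_k(s)=\bra{\sigma_s,x^{2k}}$ satisfy $M_k'\ge k(\alpha+k-1)M_{k-1}$. Hence $M_k(s)\ge\alpha(\alpha+1)\cdots(\alpha+k-1)s^k$, and $\sigma_s$ has unbounded support for $s>0$.

\subsection{The regime \texorpdfstring{$\beta N\to\infty$}{beta N to infinity}}

\begin{lemma}\label{lem:freesym}
We have $t\in D_\infty(\mu_0)$ if and only if $\sigma_0\boxplus\SC_s$ is determinate. If $t\notin D_\infty(\mu_0)$, then no later time belongs to $D_\infty(\mu_0)$.
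\end{lemma}

\begin{proof}
If $\sigma$ has finite moments, then so does $\sigma\boxplus\SC_s$. Its moments $u_n(s)$ solve $u_n'=\frac n2\sum_{l=0}^{n-2}u_lu_{n-2-l}$, the moment form of the free heat equation. For $\sigma=\sigma_0$, the measure $\sigma\boxplus\SC_s$ is symmetric, and $e^{-kt}u_{2k}(e^t-1)$ solves \eqref{ode-free}. Lemma~\ref{lem:classical}(i) gives the first claim.

The map $\sigma\mapsto\sigma\boxplus\SC_h$ is injective, by additivity of the Voiculescu transform \cite{BV}. It therefore sends two distinct measures with equal moments to two distinct measures with equal moments. Since $\SC_s\boxplus\SC_h=\SC_{s+h}$, the second claim follows.
\end{proof}

\section{Determinacy at high temperature}

\subsection{Two-sided estimates}

Let $(\sigma_s)_{s\le S}$ be as in Lemma~\ref{lem:sym}, and put
\[
 r_s(x)=\min\{R\ge1:\sigma_s([x-R,x+R])\ge e^{-R^2}\},\qquad r=r_0.
\]
Each $r_s$ is $1$-Lipschitz. For every $x$, either $r(x)\ge|x|/2$ or $e^{-r(x)^2}\le\sigma_0(\{|y|\ge|x|/2\})$. Since all moments are finite, it follows that
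\begin{equation}\label{superlog}
 r(x)^2/\log|x|\to\infty\quad\text{as }|x|\to\infty.
\end{equation}
We consider two properties of a measure $\rho$ on $\R$, each required for some constant $C>0$:
\begin{align}
 \rho([x-1,x+1])&\le Ce^{-r(x)^2/C}\quad\text{for all }x\in\R,\tag{U}\label{U}\\
 \rho(dx)&\ge e^{-Cr(x)^2}dx\quad\text{on }\{|x|\ge2\}.\tag{L}\label{L}
\end{align}
By the definition of $r$, the open interval $(x-r(x),x+r(x))$ has $\sigma_0$-measure at most $e^{1-r(x)^2}$, and its closure has measure at least $e^{-r(x)^2}$. The density of $\sigma_0*\cN$ therefore lies between $e^{-3r^2}$ and $4e^{-r^2/2}$ on all of $\R$. In particular, $\sigma_0*\cN$ satisfies \eqref{U} and \eqref{L}. We now prove these properties for the nonlinear flow.

\begin{lemma}\label{lem:compare}
There is $K$ such that $r_{s'}\le Kr_s$ for all $s,s'\in[0,S]$. Consequently, each $\sigma_s$ satisfies \eqref{U}.
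\end{lemma}

\begin{proof}
Fix $x$, and let $\theta=r_s(x)$ and $g(y)=1/\cosh(\theta(y-x))$. Then $|g'|\le\theta g$ and $|g''|\le\theta^2g$. Treating the cases $|y-y'|\ge1/\theta$ and $|y-y'|<1/\theta$ separately, we get
\[
 |g'[y,y']|\le3\theta^2(g(y)+g(y')).
\]
By \eqref{sym}, the symmetry of the measures and Gronwall's inequality, $\bra{\sigma_s,g}\le e^{A\theta^2}\bra{\sigma_{s'},g}$, where $A$ depends only on $\alpha,c,S$. Since $\bra{\sigma_s,g}\ge e^{-2\theta^2}$, the choice $K=A+4$ gives
\[
 \sigma_{s'}([x-K\theta,x+K\theta])\ge e^{-(A+2)\theta^2}-2e^{-K\theta^2}\ge e^{-K^2\theta^2}.
\]
Thus $r_{s'}(x)\le K\theta$. Finally, $\sigma_s([x-1,x+1])\le e^{1-r_s(x)^2}\le e^{1-r(x)^2/K^2}$.
\end{proof}

For the lower bound we use the Hopf--Cole transformation, as was done for Dyson's model in \cite{CL,NTT2}.

\begin{lemma}\label{lem:lower}
For $0<s\le S/2$, the measure $\sigma_s$ satisfies \eqref{L}.
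\end{lemma}

\begin{proof}
\underline{Step 1: the drift is bounded away from the origin.} For $\operatorname{Im}z>0$ and $u\in[0,S]$, let
\[
 G(u,z)=\int\frac{d\sigma_u(y)}{z-y},\qquad U(u,z)=\exp\Big(-2c\int\log(z-y)\,d\sigma_u(y)\Big).
\]
Equation \eqref{sym} with $g=\log(z-\cdot)$ gives
\begin{equation}\label{hopf}
 \partial_uG=\partial_z\Big(\frac14\partial_zG-\frac{2\alpha-1}{4z}G-\frac c2G^2\Big),\qquad
 \partial_uU=\frac14\partial_z^2U-\frac{2\alpha-1}{4z}\partial_zU.
\end{equation}
Let $|x_0|\ge1$ and $V=|x_0+\ii|^{2c}U$, and consider $z=x+\ii\eta$ with $|x-x_0|\le1/2$ and $0<\eta\le1$. All bounds in this step are uniform in $x_0$ and $\eta$. We have
\[
 \eta|x+\ii-y|\le|z-y|\le|x+\ii-y|,\qquad \big|\log|x+\ii-y|-\log|x_0+\ii|\big|\le|y|+1.
\]
Since $\bra{\sigma_u,|y|}$ is bounded, it follows that
\begin{equation}\label{V}
 C^{-1}\le|V(u,z)|\le C\eta^{-2c}.
\end{equation}

Take an integer $n\ge2c+1$. The function $\int_{x_0+\ii}^z(z-\zeta)^{n-1}V(u,\zeta)\,d\zeta$ is bounded, as one sees by integrating first horizontally and then vertically. Its $n$th derivative is $(n-1)!\,V$. Hence $V(u,\cdot+\ii\eta)$ is bounded in the Sobolev space $H^{-n}$ of the interval $|x-x_0|<1/2$, uniformly in $u$.

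On this interval, the coefficient $1/(x+\ii\eta)$ in \eqref{hopf} is bounded together with all its derivatives. Let $\chi(u,x)$ be a smooth cutoff that vanishes near $u=0$ and near the ends of the interval. If $V$ is bounded in $L^\infty_uH_x^m$ near the support of $\chi$, then $(\partial_u-\frac14\partial_x^2)(\chi V)$ is bounded in $L_u^\infty H_x^{m-1}$. The heat semigroup at time $u\le S$ maps $H^{m-1}$ to $H^{m+1/2}$ with norm $O(u^{-3/4})$. By Duhamel's formula, $\chi V$ is bounded in $L^\infty_uH_x^{m+1/2}$. Iterating with nested cutoffs, we bound every $x$-derivative of $V$ at $x_0+\ii\eta$ for $u\in[s/4,S]$.

By the lower bound in \eqref{V}, $G=-\partial_zV/(2cV)$ is also bounded there, with all its derivatives. Let $\eta\to0$ and take imaginary parts in \eqref{hopf}. We find that for $u\in[s/4,S]$, the measure $\sigma_u$ has a smooth density $\varrho(u,x)$ on $\{|x|>1\}$, and
\[
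 \partial_u\varrho=\frac14\partial_x^2\varrho-\partial_x(b\varrho),\qquad b=\frac{2\alpha-1}{4x}+c\operatorname{Re}G,
\]
where $b$ and $\partial_xb$ are bounded.

\underline{Step 2: a Harnack chain.} The parabolic Harnack inequality for nonnegative solutions \cite{AS} gives $C,h_0>0$ such that
\[
 \varrho(u,y)\le C\varrho(u+h^2,y')\qquad(s/2\le u\le s,\quad y,y'\ge2,\quad |y-y'|\le h\le h_0).
\]
Applying it $O(1+|x-y|^2)$ times along a segment, we obtain
\begin{equation}\label{harnack}
 \varrho(s,x)\ge e^{-C(1+|x-y|^2)}\varrho(s/2,y),\qquad x,y\ge2.
\end{equation}
Let $x\ge2$ and $R=r_{s/2}(x)$. If $x-R\ge2$, then some $y\in[x-R,x+R]$ satisfies $\varrho(s/2,y)\ge e^{-R^2}/(2R)$. If $x-R<2$, we use a fixed point $y\ge2$ with $\varrho(s/2,y)>0$, which exists because the support is unbounded. For this point, $|x-y|\le CR$. In both cases \eqref{harnack} gives $\varrho(s,x)\ge e^{-CR^2}$. Lemma~\ref{lem:compare} and symmetry now yield \eqref{L}.
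\end{proof}

\subsection{A criterion for determinacy}

It remains to see that the constants in \eqref{U} and \eqref{L} do not matter. We use de Branges' theorem, in the spirit of Sodin's work on perturbations of weights \cite{Sodin}. Let $\cB$ be the class of entire functions of zero exponential type that are not polynomials, are real on $\R$, and have only real simple zeros. For $B\in\cB$ with zero set $Z$, put
\[
 \kappa(B)=\liminf_{\zeta\in Z,\ |\zeta|\to\infty}\frac{\log|B'(\zeta)|}{r(\zeta)^2}.
\]
Recall that $\#(Z\cap[-R,R])=O(R)$, so that $\sum_{\zeta\in Z}(1+\zeta^2)^{-1}<\infty$.

\begin{lemma}\label{lem:criterion}
Let $\rho$ be a measure on $\R$ with finite moments.
\begin{itemize}
\item[\rm(i)] If $\rho$ satisfies \eqref{U} and is indeterminate, then $\kappa(B)>0$ for some $B\in\cB$.
\item[\rm(ii)] If $\rho$ satisfies \eqref{L} and $\kappa(B)>0$ for some $B\in\cB$, then $\rho$ is indeterminate.
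\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $W=e^{\delta r^2}$. For small $\delta>0$, \eqref{U} and \eqref{superlog} give $\int(1+x^2)W^2d\rho<\infty$. The space $C_W$ of Theorem~\ref{thm:dB} then maps continuously into $L^2((1+x^2)\rho)$, with dense range. By Lemma~\ref{lem:classical}(iii), polynomials are not dense in $C_W$. Theorem~\ref{thm:dB} gives $B$ with $\kappa(B)\ge\delta$.

(ii) \underline{Step 1: $\kappa$ can be made arbitrarily large.} Suppose that $0<\kappa(B)<\infty$. After multiplying $B$ by a constant, we have $|B'|\ge1$ on $Z$. Let $x$ lie between consecutive zeros $\zeta,\zeta'$, and let $\zeta$ be the nearer one. By Hadamard's factorization, $\log|B(x)/((x-\zeta)(x-\zeta'))|$ is concave between these zeros. Comparing with its values at the two ends, we get
\begin{equation}\label{concave}
 |B(x)|\ge\tfrac12|x-\zeta|\,|B'(\zeta)|^{1/2}.
\end{equation}
For $\xi\in Z$, the set of $h\in(0,1)$ for which $\xi+h$ or $\xi-h$ is within $|\xi|^{-3}$ of $Z$ has measure $O(\xi^{-2})$. By the Borel--Cantelli lemma, we can choose $h\notin Z-Z$ lying in only finitely many of these sets. The zero nearest to $\xi\pm h$ is within distance $2$ of $\xi$. So \eqref{concave}, \eqref{superlog} and the Lipschitz property of $r$ give
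\[
 \log|B(\xi\pm h)|\ge\big(\tfrac12\kappa(B)-o(1)\big)r(\xi)^2,\qquad \xi\in Z,\ |\xi|\to\infty.
\]
Thus $\tilde B(z)=B(z)B(z+h)$ belongs to $\cB$ and has $\kappa(\tilde B)\ge\frac32\kappa(B)$. This step can be repeated.

\underline{Step 2: the weight $w=e^{-Cr^2}$ in \eqref{L} is indeterminate.} Take $B$ with $\kappa(B)>4C$, and let $W=e^{4Cr^2}$. By \eqref{superlog}, $\sum_{\zeta\in Z}W(\zeta)/|B'(\zeta)|<\infty$. Theorem~\ref{thm:dB} and the Hahn--Banach theorem give a nonzero real signed measure $\nu$ with vanishing moments and $\int Wd|\nu|\le1$. The function $g(x)=\nu([x-1,x])$ has vanishing moments, and its Fourier transform shows that it is nonzero in $L^1$. Since $r(y)\ge r(x)/2$ for $|x-y|\le1$, we have $|g|\le w$. Hence $w\,dx$ and $(w+g)\,dx$ are distinct positive measures with equal moments.

\underline{Step 3: removing $[-2,2]$.} We claim that $\int|P|^2w\,dx\le C'\int_{|x|\ge2}|P|^2w\,dx$ for all polynomials $P$. If not, there are polynomials of norm one in $L^2(w\,dx)$ whose norms on $\{|x|\ge2\}$ tend to zero. By Lemma~\ref{lem:classical}(ii), a subsequence converges locally uniformly on $\C$. The limit vanishes on $[2,\infty)$, hence everywhere. Then the norms on $[-2,2]$ also tend to zero, a contradiction. The claim, \eqref{L} and Lemma~\ref{lem:classical}(ii) show that $\rho$ is indeterminate.
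\end{proof}

\begin{proof}[Proof of Theorem~\rm\ref{thm:high}]
The measures $\sigma_0*\cN$ and $\sigma_s$, $s>0$, satisfy both \eqref{U} and \eqref{L}. By Lemma~\ref{lem:criterion}, each of them is indeterminate if and only if $\kappa(B)>0$ for some $B\in\cB$. If there is no such $B$, then $\sigma_0$ is determinate as well, since it satisfies \eqref{U}. Lemma~\ref{lem:sym} completes the proof.
\end{proof}

\subsection{Growth conditions}

\begin{proof}[Proof of Theorem~\rm\ref{thm:growth}]
(i) Since $\Lambda_k\ge a_k$, \textbf{H2} implies Carleman's condition. Conversely, let $b_k=a_k^{1/k}\vee(\alpha+c+1)k$. This sequence is nondecreasing, and $\Lambda_k\le b_k^k$ by induction. If \textbf{H2} fails, then $\sum b_k^{-1/2}<\infty$, and monotonicity gives $b_k/k^2\to\infty$. Hence $b_k=a_k^{1/k}$ for large $k$, and Carleman's condition fails.

(ii) Let $V(x)=\sum_k\log(1+x^2A_k^{-1/k})$. Then
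\[
 x^{2k}e^{-V(x)}\le\prod_{l\le k}A_l^{1/l}\le A_k,\qquad \int_0^\infty\frac{V(x)}{x^2}dx=\pi\sum_kA_k^{-1/(2k)}<\infty.
\]
Let $\mu_0$ give mass $\exp(-n^{5/4}-V(n^{3/2}))$ to $n^3$ for each $n\ge1$, and the remaining mass to $0$. Since $\sum e^{-n^{5/4}}<1$, we have $a_k\le A_k$.

The polynomials $P_n(x)=x\prod_{j\le n}(1-x^2/j^3)$ satisfy $|P_n(\ii)|\ge1$ and $|P_n(\pm l^{3/2})|\le e^{Cl}$, and each atom of $\sigma_0$ is a zero of $P_n$ for large $n$. By dominated convergence, $P_n\to0$ in $L^2(\sigma_0)$. So $\sigma_0$ is determinate by Lemma~\ref{lem:classical}(ii).

For $x\ge1$, the last atom of $\sigma_0$ in $[1,x]$ is within distance $Cx^{1/3}$ of $x$. Hence $r(x)^2\le C(x^{5/6}+V(x))$, and $\int r^2(1+x^2)^{-1}dx<\infty$. By Lemma~\ref{lem:classical}(iv), $\sigma_0*\cN$ is indeterminate. Theorem~\ref{thm:high} gives $D_{\alpha,c}(\mu_0)=\{0\}$. The same argument with $V=0$ covers the example in the introduction.

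(iii) Write $\norm P_\nu$ for the norm in $L^2(\nu*\cN)$. Start from $\nu_0=\frac12\delta_0$ and $q_1=1$. Suppose that we have a finitely supported measure $\nu_{n-1}$, an integer $q_n$, and polynomials $P_m$, $1\le m<n$, of degree less than $q_n$, with $|P_m(\ii)|\ge1$ and $\norm{P_m}_{\nu_{n-1}}<1/m$.

The measure $\nu_{n-1}*\cN$ is determinate. So there is a polynomial $R$, of some degree $d$, with $R(\ii)=1$ and $\norm R_{\nu_{n-1}}<1/n$. Put $q_{n+1}=q_n+3d+1$ and
\[
 \nu_n=\nu_{n-1}+x_n^{1-2q_n}(\delta_{x_n}+\delta_{-x_n}),\qquad P_n(z)=R(z)(1-z^2/x_n^2)^d.
\]
As $x_n\to\infty$, we have $\norm{P_n}_{\nu_{n-1}}\to\norm R_{\nu_{n-1}}$ and $\norm{P_n}_{\delta_{\pm x_n}}=O(1)$, while $\norm{P_m}^2_{\delta_{\pm x_n}}=O(x_n^{2q_n-2})$ for $m<n$. We can therefore choose $x_n\ge2^{n+2}$ such that $\norm{P_m}_{\nu_n}<1/m$ for $m\le n$, and $x_n\ge A_k$ for $q_n\le k<q_{n+1}$.

The increasing limit $\nu$ has mass at most one and finite moments, and $\bra{\nu,x^{2k}}\ge A_k$ for all $k\ge1$. Since $\norm{P_m}_\nu\le1/m$, the measure $\nu*\cN$ is determinate. Take $\hat\mu_0=\nu/\nu(\R)$ and apply Theorem~\ref{thm:high}.
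\end{proof}

\section{Loss of determinacy at a prescribed time}

In this section, $\sigma_s=\sigma_0\boxplus\SC_s$.

\subsection{The initial measure}

Masses of size $|B'(\zeta)|^{-2}$ at the zeros of an entire function $B$ form a classical borderline case of the moment problem; see \cite{Akhiezer,BS}. We use such masses for a function that also has a sparse sequence of zeros of high multiplicity. At each multiple zero we place one much heavier atom. The width to which this atom has spread will decide on which side of the borderline $\sigma_s$ lies.

For $j\ge1$, let
\[
 y_j=e^{\sqrt j},\qquad J=\{2^{16^m}:m\ge1\},\qquad
 d_j=\begin{cases}j^{7/8},&j\in J,\\1,&j\notin J.\end{cases}
\]
The $d_j$ are integers, and the successor of $n$ in $J$ is $n^{16}$. For $l\ne j$, write
\[
 \gamma_{lj}=\log\Big|1-\frac{y_j^2}{y_l^2}\Big|=2(\sqrt j-\sqrt l)^+-\phi(\sqrt j-\sqrt l),\qquad \phi(v)=-\log(1-e^{-2|v|}).
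\]
The function $\phi$ is positive and integrable, decreases in $|v|$, and decays exponentially. Hence for fixed $\theta\ge0$,
\begin{equation}\label{phi}
 \sum_{l\ne j}l^\theta\phi(\sqrt j-\sqrt l)\le\int_0^\infty(1+x)^\theta\phi(\sqrt j-\sqrt x)\,dx=O(j^{\theta+1/2}).
\end{equation}
Put $L_j=\sum_{l\ne j}d_l\gamma_{lj}$ and $\Delta_j=\sum_{l\in J\setminus\{j\}}\gamma_{lj}$. We use \eqref{phi} with $\theta=7/8$ and $\theta=0$, together with $\sum_{l\in J,\,l\le j}d_l=O(j^{7/8})$ and the fact that $J$ is infinite. This gives, as $j\to\infty$,
\begin{equation}\label{LD}
 L_j=\tfrac23j^{3/2}+O(j^{11/8}),\qquad \Delta_j/\sqrt j\to\infty,\qquad \Delta_j=O(\sqrt j\log j).
\end{equation}

Let $(s_j)_{j\in J}$ be positive numbers with $\log s_j=O(\log j)$, and let $s_j=1$ for $j\notin J$. Define
\begin{equation}\label{pj}
 p_j=\frac{y_j^2}{4s_j}\,e^{-2L_j/d_j}.
\end{equation}
Then
\begin{equation}\label{psize}
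 \log p_j\sim-\tfrac43j^{3/2}\quad(j\notin J),\qquad \log p_j\sim-\tfrac43j^{5/8}\quad(j\in J).
\end{equation}
In particular, $p_j=O(y_j^{-K})$ for every $K$. Decrease finitely many $p_j$ so that $p_0=1-2\sum_{j\ge1}p_j>0$, and set
\[
 \sigma_0=p_0\delta_0+\sum_{j\ge1}p_j(\delta_{y_j}+\delta_{-y_j}).
\]
This is a symmetric probability measure with finite moments.

\begin{theorem}\label{thm:construction}
Let $s\ge0$.
\begin{itemize}
\item[\rm(i)] If $s\le s_j\exp(-j^{-1/8})$ for all large $j\in J$, then $\sigma_s$ is determinate.
\item[\rm(ii)] If $s\ge s_j\exp(j^{-1/8})$ for all large $j\in J$, then $\sigma_s$ is indeterminate.
\end{itemize}
\end{theorem}

Two lemmas prepare the proof. From now on $s$ is fixed, and constants may depend on it.

\subsection{The spreading of the atoms}

We use Biane's description of $\sigma_s$ for $s>0$ \cite{Biane}. Let
\begin{align*}
 v(u)&=\inf\Big\{v\ge0:\int\frac{d\sigma_0(y)}{(u-y)^2+v^2}\le\frac1s\Big\},\\
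 \psi(u)&=u+s\int\frac{(u-y)\,d\sigma_0(y)}{(u-y)^2+v(u)^2}.
\end{align*}
Then $\psi$ is an increasing homeomorphism of $\R$, and $\sigma_s$ has a density $\varrho$ given by $\varrho(\psi(u))=v(u)/(\pi s)$.

\begin{lemma}\label{lem:bands}
There are points $\xi_j=y_j+o(1)$ such that the intervals
\begin{align*}
 I_j^{\rm out}&=\{x:|x-\xi_j|\le2\sqrt{sp_j}\,(1+1/j)\},\\
 I_j^{\rm in}&=\{x:|x-\xi_j|\le2\sqrt{sp_j}\,(1-1/j)\}
\end{align*}
have the following properties for every sufficiently large $j_*$.
\begin{itemize}
\item[\rm(a)] Outside a compact set, $\sigma_s$ is supported on $\bigcup_{j\ge j_*}\pm I_j^{\rm out}$, and $\sigma_s(I_j^{\rm out})\le Cp_j$ for $j\ge j_*$.
\item[\rm(b)] If $s>0$, then $\varrho\ge C^{-1}\sqrt{p_j/j}$ on $I_j^{\rm in}$ for $j\ge j_*$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s=0$, take $\xi_j=y_j$. Let $s>0$. We always have $v(u)\le\sqrt s$. If $v(u)>0$, then $u$ is within distance $\sqrt s$ of an atom, and the integral in the definition of $v$ equals $1/s$ at $v=v(u)$.

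Let $j$ be large, let $a=\sqrt{sp_j}$, and write $u=y_j+w$ with $|w|\le\sqrt s$. The distance from $y_j$ to the other atoms grows faster than any power of $j$. So when $v=v(u)>0$,
\begin{equation}\label{circle}
 a^2\le w^2+v^2\le a^2(1+O(j^{-2})).
\end{equation}
Also, $v(u)>0$ whenever $|w|<a$.

Let $G_j(z)=\int_{y\ne y_j}(z-y)^{-1}d\sigma_0(y)$ and $\xi_j=y_j+sG_j(y_j)$. Both $G_j$ and $G_j'$ are $O(j^{-2})$ within distance $2\sqrt s$ of $y_j$. Hence, when $v>0$,
\[
 \psi(u)=u+\frac{a^2w}{w^2+v^2}+s\operatorname{Re}G_j(u+\ii v)=\xi_j+2w+O(aj^{-2}).
\]
By \eqref{circle}, these points lie in $I_j^{\rm out}$, and the density at them is $O(a)$. The finitely many remaining atoms contribute a bounded set. This proves (a).

The image under $\psi$ of the interval $|w|\le a(1-1/(2j))$ contains $I_j^{\rm in}$. On that interval $v^2\ge a^2/(2j)$ by \eqref{circle}, which proves (b).
\end{proof}

\subsection{An entire function adapted to the support}

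We treat both parts of Theorem~\ref{thm:construction} together. In case (i), let $\varepsilon=-1$ and $I_j=I_j^{\rm out}$. In case (ii), let $\varepsilon=1$ and $I_j=I_j^{\rm in}$. Let $h_j$ be half the length of $I_j$, and put
\[
 k_j=d_j+\varepsilon\quad(j\in J),\qquad k_j=1\quad(j\notin J).
\]
Take $j_*$ so large that Lemma~\ref{lem:bands} applies, and the intervals $I_j$, $j\ge j_*$, are disjoint and satisfy $I_j\subset[y_j-1,y_j+1]$. Let $T_k$ be the Chebyshev polynomial of the first kind, and define
\[
 Q_j(z)=\prod_{\omega:\,T_{k_j}(\omega)=0}\Big(1-\frac{z^2}{(\xi_j+h_j\omega)^2}\Big),\qquad
 F_n=\prod_{j=j_*}^nQ_j,\qquad F=\prod_{j\ge j_*}Q_j.
\]
Since $\sum k_jy_j^{-2}<\infty$, the polynomials $F_n$ converge locally uniformly to $F$. The limit is an even, nonconstant entire function.

\begin{lemma}\label{lem:F}
If $j_*$ is large enough, then
\begin{equation}\label{perturb}
 \sum_{l\ge j_*,\,l\ne j}\big|\log|Q_l(x)|-k_l\gamma_{lj}\big|\le C,\qquad x\in I_j,\quad j\ge j_*.
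\end{equation}
If $s>0$, there are also numbers $\Theta_j>0$ with $\varepsilon\log\Theta_j\to+\infty$ such that
\begin{equation}\label{amplitude}
 |F(x)|\asymp\Theta_j\,\big|T_{k_j}\big((x-\xi_j)/h_j\big)\big|,\qquad x\in I_j,\quad j\ge j_*.
\end{equation}
The implied constants do not depend on $x$ or $j$.
\end{lemma}

\begin{proof}
The derivative of $v\mapsto\log|1-e^{2v}|$ is at most $(2+1/|v|)\min(1,e^{2v})$ in modulus. Let $x\in I_j$, $\zeta\in I_l$ and $m=\min(j,l)$, where $l\ne j$. Then
\[
 \log(x/\zeta)=\sqrt j-\sqrt l+O(1/y_m),\qquad |\sqrt j-\sqrt l|\ge1/(3\sqrt m).
\]
For large $j_*$, it follows that
\[
 \big|\log|1-x^2/\zeta^2|-\gamma_{lj}\big|\le C\frac{\sqrt m}{y_m}\min\Big(1,\frac{y_j^2}{y_l^2}\Big)\le C\frac{\sqrt l}{y_l}.
\]
Since $\sum k_l\sqrt l/y_l<\infty$, this proves \eqref{perturb}.

Now let $s>0$ and $x\in I_j$, and let $\zeta$ run over the positive zeros of $Q_j$. Then
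\[
 \prod_\zeta(x-\zeta)=2\Big(\frac{h_j}2\Big)^{k_j}T_{k_j}\Big(\frac{x-\xi_j}{h_j}\Big),\qquad
 \prod_\zeta\frac{x+\zeta}{\zeta^2}\asymp\Big(\frac2{y_j}\Big)^{k_j}.
\]
So \eqref{amplitude} holds with
\[
 \log\Theta_j=k_j\log\frac{h_j}{y_j}+\sum_{l\ge j_*,\,l\ne j}k_l\gamma_{lj}.
\]
The indices $l<j_*$ would contribute $O(\sqrt j)$ to the sum. Hence
\begin{equation}\label{fullsum}
 \sum_{l\ge j_*,\,l\ne j}k_l\gamma_{lj}=L_j+\varepsilon\Delta_j+O(\sqrt j).
\end{equation}
By \eqref{pj}, $\log(h_j/y_j)=\frac12\log(s/s_j)-L_j/d_j+O(1/j)$. Using \eqref{LD}, we conclude that
\[
 \log\Theta_j=\begin{cases}
 \varepsilon\Delta_j+O(\sqrt j),&j\notin J,\\[2pt]
 \frac12k_j\log(s/s_j)+O(j^{5/8}),&j\in J.
 \end{cases}
\]
For $j\notin J$, the claim $\varepsilon\log\Theta_j\to+\infty$ follows from $\Delta_j/\sqrt j\to\infty$. For large $j\in J$, the assumption on $s$ gives $\varepsilon k_j\log(s/s_j)\ge\frac12j^{3/4}$, which dominates the error term.
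\end{proof}

\begin{proof}[Proof of Theorem~\rm\ref{thm:construction}]
\underline{Case (i).} The function $F$ is bounded on the support of $\sigma_s$. For $s>0$, this follows from Lemma~\ref{lem:bands}(a) and \eqref{amplitude}. For $s=0$, it holds because $F$ vanishes at all but finitely many atoms. We claim that for every $K$,
\begin{equation}\label{dominate}
 \sqrt{p_j}\,\sup_{n\in J,\,n\ge j_*}\ \sup_{x\in I_j}|F_n(x)|=O(y_j^{-K}).
\end{equation}

Fix $n\in J$. If $j\le n^2$, then
\begin{equation}\label{tail}
 -\sum_{l>n,\,l\ne j}k_l\gamma_{lj}\le\sum_{l>n,\,l\ne j}k_l\,\phi(\sqrt j-\sqrt l)=O(\sqrt j),
\end{equation}
uniformly in $n$. Indeed, the indices $l\notin J$ are covered by \eqref{phi}. An index $l\in J$ with $l>n$ satisfies $l\ge n^{16}\ge4j$, and so contributes $O(le^{-\sqrt l})$. Now let $x\in I_j$. There are three ranges of $j$.
\begin{itemize}
\item If $j\le n$, then $F_n=F/\prod_{l>n}Q_l$, and \eqref{perturb} and \eqref{tail} give $|F_n(x)|\le e^{C\sqrt j}$. By \eqref{psize}, this suffices.
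\item If $n<j\le n^2$, then $j\notin J$, so $\log\sqrt{p_j}=-L_j+O(\sqrt j)$. By \eqref{perturb}, \eqref{fullsum} and \eqref{tail}, $\log|F_n(x)|\le L_j-\Delta_j+O(\sqrt j)$. This suffices because $\Delta_j/\sqrt j\to\infty$.
\item If $j>n^2$, we use $\deg F_n=O(n)$ to get $\log|F_n(x)|\le Cn\sqrt j$. This is at most $Cj$ for $j\notin J$. It is at most $Cj^{9/16}$ for $j\in J$, since then $j\ge n^{16}$. By \eqref{psize}, both bounds suffice.
\end{itemize}
This proves \eqref{dominate}. By Lemma~\ref{lem:bands}(a) and dominated convergence, $PF_n\to PF$ in $L^2(\sigma_s)$ along $n\in J$, for every polynomial $P$.

Let $\cH$ be the space of entire functions that are limits of polynomials both locally uniformly on $\C$ and in $L^2(\sigma_s)$. It is closed under such limits. We show by induction on $m\ge0$ that $PF^m\in\cH$ for every polynomial $P$. If this holds for $m$, then $PF_nF^m\in\cH$. These functions converge to $PF^{m+1}$ in both senses, because $F$ is bounded on the support.

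Suppose that $\sigma_s$ is indeterminate. The bound in Lemma~\ref{lem:classical}(ii) extends to $\cH$, so
\[
 |F(z)|^m\le C(z)\norm{F^m}_{L^2(\sigma_s)}\le C(z)\Big(\sup_{\operatorname{supp}\sigma_s}|F|\Big)^m,\qquad z\in\C.
\]
Taking $m$th roots and letting $m\to\infty$, we find that $F$ is bounded on $\C$. This contradicts Liouville's theorem.

\underline{Case (ii).} Here $s>0$ and $\inf_j\Theta_j>0$. For $l>j$ we have $0<Q_l\le1$ on $I_j$, so $|F_n|\ge|F|$ on $I_j$ whenever $j\le n$. Consider the $k_j+1$ points of $I_j$ at which the Chebyshev polynomial in \eqref{amplitude} equals $\pm1$. At these points $F_n$ alternates in sign and has modulus at least some $\eta>0$ independent of $j$ and $n$.

It follows that for $w\in(-\eta,\eta)$, the even polynomial $F_n-w$ has $k_j$ distinct zeros in each of $I_j$ and $-I_j$, for $j_*\le j\le n$. By counting, these are all of its zeros, and they are simple. Given a polynomial $P$, take $n$ with $\deg F_n>\deg P$. Lagrange interpolation gives
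\[
 P(\ii)=(F_n(\ii)-w)\sum_{x:\,F_n(x)=w}\frac{P(x)}{F_n'(x)(\ii-x)}.
\]
Take absolute values, use $0<F_n(\ii)\le F(\ii)$, and integrate over $w\in(-\eta,\eta)$. With $E=\bigcup_{j\ge j_*}\pm I_j$, the change of variables $w=F_n(x)$ yields
\[
 \frac{2\eta\,|P(\ii)|}{F(\ii)+\eta}\le\int_E\frac{|P(x)|}{|x|}\,dx\le\norm P_{L^2(\sigma_s)}\Big(\int_E\frac{dx}{x^2\varrho(x)}\Big)^{1/2}.
\]
By Lemma~\ref{lem:bands}(b), the last integral is at most $C\sum_j\sqrt j/y_j^2<\infty$. Lemma~\ref{lem:classical}(ii) shows that $\sigma_s$ is indeterminate.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\rm\ref{thm:free}]
By Lemma~\ref{lem:freesym}, $D_\infty(\mu_0)$ is one of the listed sets. It is empty when $\mu_0$ is not determined by its moments, for instance when $\mu_0$ is lognormal.

For the other sets, let $\mu_0$ be the image of $\sigma_0$ under $x\mapsto x^2$. For $0<\tau<\infty$, Theorem~\ref{thm:construction} and Lemma~\ref{lem:freesym} give
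\[
\begin{array}{c|cccc}
 s_j\ (j\in J)&1/j&(e^\tau-1)e^{j^{-1/8}}&(e^\tau-1)e^{-j^{-1/8}}&j\\[2pt]\hline
 D_\infty(\mu_0)&\{0\}&[0,\tau]&[0,\tau)&[0,\infty)
\end{array}
\]

It remains to find $D_{\alpha,c}(\mu_0)$ for these measures. It contains $0$, since $\sigma_0$ is determinate. The function $B(z)=\prod_{j\ge1}(1-z^2/y_j^2)$ belongs to $\cB$, and \eqref{phi} gives $\log|B'(\pm y_j)|=\frac23j^{3/2}+O(\sqrt j)$. On the other hand, $r(\pm y_j)^2\le1\vee\log(1/p_j)=O(j^{3/2})$. Hence $\kappa(B)>0$, and $\sigma_0*\cN$ is indeterminate by Lemma~\ref{lem:criterion}(ii). Theorem~\ref{thm:high} gives $D_{\alpha,c}(\mu_0)=\{0\}$.
\end{proof}

\appendix

\section{Classical results on the moment problem}\label{app}

The following facts can be found in \cite{Akhiezer,Schmudgen,Simon}.

\begin{lemma}\label{lem:classical}
Let $\mu$ and $\rho$ be positive measures with finite moments on $[0,\infty)$ and $\R$, respectively.
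\begin{itemize}
\item[\rm(i)] No other measure on $[0,\infty)$ has the moments of $\mu$ if and only if $\hat\mu$ is determinate.
\item[\rm(ii)] The measure $\rho$ is indeterminate if and only if there is $C$ with $|P(\ii)|\le C\norm P_{L^2(\rho)}$ for all polynomials $P$. In that case $|P(z)|\le C(z)\norm P_{L^2(\rho)}$ for all $z\in\C$, with $C(z)$ locally bounded.
\item[\rm(iii)] {\rm(M.~Riesz)} The measure $\rho$ is determinate if and only if polynomials are dense in $L^2((1+x^2)\rho)$.
\item[\rm(iv)] {\rm(Krein)} If $\rho$ has a density $w$ with $\int_\R(1+x^2)^{-1}\log w(x)\,dx>-\infty$, then $\rho$ is indeterminate.
\end{itemize}
\end{lemma}

\begin{theorem}[de Branges \cite{dB}; see also \cite{BS,Sodin}]\label{thm:dB}
Let $W\colon\R\to[1,\infty)$ be continuous, with $x^n/W(x)\to0$ at infinity for every $n$. Let $C_W$ be the space of continuous functions $f$ with $f/W\to0$ at infinity, normed by $\sup|f|/W$. Then polynomials fail to be dense in $C_W$ if and only if there is $B\in\cB$ with
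\[
 \sum_{\zeta:\,B(\zeta)=0}\frac{W(\zeta)}{|B'(\zeta)|}<\infty.
\]
\end{theorem}

\end{document}
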